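# Banded KQ-SVD: The Exact Price of Stable Projections in KV Cache Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression of the key cache passes every key through a fixed linear map. KQ-SVD chooses the rank-$R$ map that best preserves the attention scores on calibration data. Unlike the orthogonal projections it replaces, this map is oblique, and it can greatly amplify inputs that calibration did not represent. We determine how much cache is needed to remove this amplification. Let $\kappa$ be the condition number of the keys. A projection of rank $r$, with norm at most $\cosh a$ and spectral error within a factor $\cosh b$ of rank-$R$ KQ-SVD, exists for all caches if and only if $\lfloor r/R\rfloor(a+b)\ge\ln\kappa$. A closed-form method attains this trade-off. In the Frobenius norm, orthogonal projections need rank $\Theta(R\log\kappa)$ to match KQ-SVD, and so do all symmetric maps and all maps of bounded norm. Optimally rescaled Eigen Attention needs rank $\Theta(R\kappa^2)$, and finding the best orthogonal projection of a given rank is NP-hard.

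## 1 Introduction

The key–value (KV) cache of a transformer grows with the context, and one way to shrink it is to store a few linear measurements of each key. Key-only SVD and Eigen Attention (Saxena et al., 2024) do this with an orthogonal projection. Lesens, Rakhshan and Rabusseau (2025) showed that neither is optimal for the score matrix $KQ^\top$, and gave the optimum, KQ-SVD, in closed form.

KQ-SVD makes two changes at once. It uses the score error as its objective, and it allows oblique projections. The second change has a cost. An orthogonal projection changes the inner product of any two unit vectors by at most $1$, whereas KQ-SVD can change it by about $\kappa/2$. This raises a question: *how much of the advantage of KQ-SVD is due to obliqueness, and how much extra cache does a stable projection need to recover it?*

We answer it with the following contributions.

- We find the exact worst-case trade-off between the rank, the norm and the spectral error of a projection, and attain it in closed form (Theorems 2 and 4).
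- In the Frobenius norm, we determine the required rank up to absolute constants among all linear maps, for every norm bound and every error factor (Theorem 5). An orthogonal projection of rank $R(2+3.2\ln\kappa)$ always matches KQ-SVD.
- We show that Eigen Attention, with the best rescaling of keys against queries, needs an exponentially larger overhead (Theorem 6).
- We show that the best orthogonal projection is NP-hard to compute (Theorem 7).

## 2 Related Works

**Orthogonal projections.** StiefAttention (Benfenati et al., 2026) learns orthonormal bases for the cache by gradient descent. In vector search, LeanVec (Tepper et al., 2023) minimizes the score error over pairs of orthonormal bases. Its eigenvector search, proposed without guarantees, is Eigen Attention with a tuned scale. Neyshabur and Srebro (2015) study when hashing for inner products needs different maps for queries and data.

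**Oblique projections.** The unconstrained optimum appears in KQ-SVD and in LeanVec-Sphering (Tepper et al., 2024). Lesens et al. give a formula for the excess error of key-only SVD, and show that Eigen Attention degenerates to it under unbalanced scaling. Bini et al. (2026) compute the excess error of a particular orthogonal projector derived from a whitened SVD. In sampling theory, Berger, Gröchenig and Matz (2017) compare the norm and the quasi-optimality of oblique reconstructions in a fixed subspace.

**Positioning of this work.** These results analyze given maps or given subspaces. We bound all maps and let the rank vary, and we know of no earlier result of this kind. Three of our tools are classical. Lemma 1 is a matrix Kantorovich inequality, splitting a spectrum into geometric bands is standard in interpolation theory, and identity (4) expresses the reflection of a polynomial's zero across the unit circle. Quadratic optimization over the Grassmannian is NP-hard in general (Lai, Lim and Ye, 2024). Theorem 7 proves hardness for the specific objective that arises in attention.

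## 3 Preliminary

### 3.1 Notations

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_i$ for singular values in decreasing order, and $\mathcal R(\cdot)$ for the column space. The condition number $\kappa(K)$ is the ratio of the largest to the smallest *nonzero* singular value of $K$.

A *projection* is a matrix with $S^2=S$. It is *orthogonal* if it is also symmetric, which is equivalent to $\|S\|_2\le1$. Every projection $S\ne0,I$ satisfies $\|I-S\|_2=\|S\|_2$ (Szyld, 2006).

### 3.2 Background

Let $K\neq0$ and $Q$ hold the calibration keys and queries of one head as rows in $\mathbb R^d$. A matrix $S=AB^\top$ with $A,B\in\mathbb R^{d\times r}$ defines a compression that stores $KA$, which takes $r$ numbers per token. For a unitarily invariant norm, set
$$\mathrm{err}(S)=\|KSQ^\top-KQ^\top\|,\qquad \mathrm{opt}=\min_{\operatorname{rank}S\le R}\mathrm{err}(S).$$
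Subscripts $2$ and $F$ specify the norm. Throughout, $R$ is the rank given to KQ-SVD and $r$ is the rank given to its competitor.

KQ-SVD is the projection $K^+\hat U\hat U^\top K$, where $\hat U$ holds the top $R$ left singular vectors of $KQ^\top$. It reproduces the truncated SVD of $KQ^\top$, so it attains $\mathrm{opt}$ (Lesens et al., Theorem 2).

## 4 Methodology

### 4.1 Motivation

The largest score error of $S$ on an arbitrary unit key and unit query is $\|I-S\|_2$. For a projection $S\ne 0,I$ this equals $\|S\|_2$. Thus $\mathrm{err}(S)$ measures fidelity on the calibration data, and $\|S\|_2$ measures stability away from it. The two conflict because a projection that is orthogonal before whitening is oblique after it. The next lemma bounds this effect.

**Lemma 1.** *If $D$ is positive diagonal with $\kappa(D)\le e^\delta$ and $P$ is an orthogonal projection, then $\|DPD^{-1}\|_2\le\cosh\delta$.*

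*Proof.* Scale $D$ so that its entries lie in $[e^{-\delta/2},e^{\delta/2}]$, and let $Y$ stack $DP$ above $D^{-1}P$. Then $Y^\top Y=P(D^2+D^{-2})P\preceq2\cosh(\delta)I$. Hence $YY^\top-\cosh(\delta)I$ has spectral norm at most $\cosh\delta$, and $DPD^{-1}$ is one of its off-diagonal blocks. ∎

### 4.2 Proposed Method

Let $K=UDV^\top$ be the compact SVD and put $M=DV^\top Q^\top$, so that $KQ^\top=UM$. For $S=VS'V^\top$ we have
$$\mathrm{err}(S)=\|\Pi M\|,\qquad \Pi=D(I-S')D^{-1}.$$
The matrix $S$ inherits the rank, norm, idempotence and symmetry of $S'$.

*Banded KQ-SVD* takes an integer $m\ge1$ and a parameter $\theta\in[0,1]$.

1. Split $D$ into at most $m$ diagonal blocks $D_j$, called bands, with $\kappa(D_j)\le\kappa(K)^{1/m}$.
2. Let $\hat U$ now hold the top $R$ left singular vectors of $M$ (all of them if there are fewer). Let $\hat U_j$ be its rows in band $j$, and put $W_j=\mathcal R(\hat U_j)$.
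3. Let $P_j$ be the orthogonal projection onto $D_j^{\theta-1}W_j$, and set $S'=\bigoplus_jD_j^{-\theta}P_jD_j^{\theta}$.

The choice $m=\theta=1$ recovers KQ-SVD, and $\theta=0$ gives an orthogonal projection. For $T\ge d$ calibration tokens the cost is $O(Td^2)$.

### 4.3 Banded KQ-SVD: Stable attention factorization

**Theorem 2.** *Let $a,b\ge0$ satisfy $m(a+b)\ge\ln\kappa(K)$. Banded KQ-SVD with $\theta=a/(a+b)$, or $\theta=0$ if $a=b=0$, returns a projection $S$ of rank at most $mR$ with*
$$\|S\|_2\le\cosh a,\qquad \mathrm{err}(S)\le\cosh(b)\,\mathrm{opt}$$
*in every unitarily invariant norm.*

*Proof.* Each $P_j$ has rank at most $R$. Since $\kappa(D_j^{\theta})\le e^a$, Lemma 1 gives $\|S\|_2\le\cosh a$. The matrix $\Pi$ is block diagonal, with blocks
$$\Pi_j=D_j^{1-\theta}(I-P_j)D_j^{\theta-1}.\tag{1}$$
Each $\Pi_j$ is a projection with kernel $W_j$, and Lemma 1 gives $\|\Pi_j\|_2\le\cosh b$. Therefore $\Pi\hat U=0$ and
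$$\|\Pi M\|=\|\Pi(M-\hat U\hat U^\top M)\|\le\cosh(b)\,\mathrm{opt}.\qquad∎$$

Very small singular values of $K$ need not be counted. If we drop those below $\eta\|K\|_2$, we may use $1/\eta$ in place of $\kappa(K)$. The dropped rows of $M$ add at most $\eta^2\|K\|_2^2\|Q\|_F^2$ to the squared Frobenius error, and deleting rows does not increase $\mathrm{opt}_F$.

## 5 Theoretical analysis

### 5.1 Comparing stable projections and KQ-SVD

One family of caches shows that Theorem 2 cannot be improved. Fix $L\ge1$ and $a,b\ge0$, and put $\delta=a+b$ and $d=(L+1)R$. Vectors and matrices are divided into blocks of size $R$, indexed by $0,\dots,L$. Define
$$D_s=\operatorname{diag}(1,e^s,\dots,e^{Ls})\otimes I_R,\qquad J=\mathbf 1_{L+1}\otimes I_R.$$
Let $P_W$ be the orthogonal projection onto $\mathcal R(D_bJ)$. For $t>0$, take
$$K=D_\delta,\qquad Q^\top=D_{-\delta}(I+tP_W).\tag{2}$$
Then $\kappa(K)=e^{L\delta}$ and $KQ^\top=I+tP_W$, so $\mathrm{opt}_2=1$ and $\mathrm{opt}_F=\sqrt{LR}$.

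For any $S$, put $Z=D_a(I-S)D_{-a}$ and $\Pi=D_bZD_{-b}$. Then $\mathrm{err}(S)=\|\Pi(I+tP_W)\|$, which is at least $\|\Pi\|$ and at least $(1+t)\|\Pi P_W\|$. Since $ZJ=D_{-b}\Pi P_WD_bJ$, we obtain
$$\|\Pi\|\le\mathrm{err}(S),\qquad \|ZJ\|\le\frac{\|D_bJ\|_2}{1+t}\,\mathrm{err}(S).\tag{3}$$
A large $t$ therefore forces $Z$ to nearly annihilate $J$. The next lemma shows that a projection annihilating $J$ must grow under conjugation in at least one direction.

**Lemma 3.** *Let $Z$ be a projection of rank $n\ge1$ with $ZJ=0$, and let $X_s=D_{-s}ZD_s$. Then*
$$\|X_s\|_2\ge\cosh s\quad\text{and}\quad\|X_s\|_F\ge\sqrt n\,\cosh s$$
*hold either for all $s\ge0$ or for all $s\le0$. If $Z$ is symmetric, they hold for all $s$.*

*Proof.* Let $H$ be the skew-symmetric matrix with blocks $H_{ij}=\operatorname{sign}(i-j)I_R$, and put $F_s=\cosh(s)I+\sinh(s)H$. We first show that
$$\|D_sF_sy\|_2=\|D_sy\|_2\quad\text{whenever }J^\top y=0.\tag{4}$$
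Let $p_i=y_0+\dots+y_i$, so that $p_{-1}=p_L=0$. Then $y_i=p_i-p_{i-1}$ and $(Hy)_i=p_i+p_{i-1}$. Hence $(F_sy)_i=e^sp_i-e^{-s}p_{i-1}$. After expanding and shifting the index of the terms $\|p_{i-1}\|_2^2$, the squares of both sides of (4) equal
$$\sum_{i=0}^Le^{2si}\Big((1+e^{2s})\|p_i\|_2^2-2\langle p_i,p_{i-1}\rangle\Big).$$

Now apply (4) to $y=Z^\top D_{-s}v$, for arbitrary $v$. It shows that $Y_s=D_sF_sZ^\top D_{-s}$ satisfies $\|Y_sv\|_2=\|X_s^\top v\|_2$. So $Y_s$ and $X_s$ have the same singular values, of which $n$ are nonzero. The trace of a matrix is at most the sum of its singular values, and thus
$$\sum_{i=1}^n\sigma_i(X_s)\ge\operatorname{tr}Y_s=n\cosh s+\sinh(s)\operatorname{tr}(HZ^\top).$$
The last term is nonnegative for all $s\ge0$ or for all $s\le0$, and it vanishes if $Z$ is symmetric. Both norm bounds follow. ∎

**Theorem 4.** *Let $1\le R\le r$, $m=\lfloor r/R\rfloor$, $\kappa\ge1$ and $a,b\ge0$. The following are equivalent.*

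1. *Every pair $K,Q$ with $\kappa(K)\le\kappa$, in every dimension, admits a projection $S$ of rank at most $r$ with $\|S\|_2\le\cosh a$ and $\mathrm{err}_2(S)\le\cosh(b)\,\mathrm{opt}_2$.*
2. $m(a+b)\ge\ln\kappa$.

*When $r=R$, the same equivalence holds for the Frobenius error.*

*Proof.* Theorem 2 shows that the second statement implies the first.

Conversely, suppose that the first holds and $m(a+b)<\ln\kappa$. Choose $a'>a$ and $b'>b$ with $m(a'+b')=\ln\kappa$, and use the caches (2) with parameters $L=m$, $a'$ and $b'$. For each $t$, take a projection as in the first statement. These projections are bounded, so a subsequence converges as $t\to\infty$. The limit $S$ is a projection of rank at most $r<d$ with $\|S\|_2\le\cosh a$. By (3), it satisfies $ZJ=0$ and $\|\Pi\|_2\le\cosh b$.

We have $S\neq I$ because $r<d$, and $S\ne0$ because $ZJ=0$. Hence
$$\|X_{a'}\|_2=\|I-S\|_2=\|S\|_2<\cosh a',\qquad \|X_{-b'}\|_2=\|\Pi\|_2<\cosh b'.$$
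This contradicts Lemma 3.

For the Frobenius error with $r=R$, the second inequality becomes $\|X_{-b'}\|_F<\sqrt R\cosh b'$. Since $Z$ has rank at least $R$, this again contradicts Lemma 3. ∎

The two ends of the trade-off are worth stating separately.

- **No amplification ($a=0$).** The worst-case spectral error ratio of the best orthogonal projection is exactly $\frac12(\kappa^{1/m}+\kappa^{-1/m})$. Taking $R=1$ and $m=d-1$, there are caches on which *every* orthogonal projection that discards even one dimension is arbitrarily worse than rank-one KQ-SVD.
- **No loss of fidelity ($b=0$).** The same number is the smallest norm that can be guaranteed. For $\kappa=100$, it is about $50$, $5.05$ and $1.74$ at ranks $R$, $2R$ and $4R$.

### 5.2 Comparing general linear maps and KQ-SVD

We now take the Frobenius error, as in the original KQ-SVD objective, and allow maps that are not projections. Fix a class of matrices and a factor $\gamma\ge1$. Let $r^*$ be the least $r$ such that every pair $K,Q$ with $\kappa(K)\le\kappa$ admits a matrix in the class with rank at most $r$ and $\mathrm{err}_F\le\gamma\,\mathrm{opt}_F$.

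**Theorem 5.** *The following hold with absolute implied constants.*

*(i) For the class of all matrices with $\|S\|_2\le C$, where $C\ge1$,*
$$r^*=\Theta\!\left(R\Big(1+\frac{\ln\kappa}{\ln(2C\gamma)}\Big)\right).$$

*(ii) The same formula with $C=1$ holds for orthogonal projections, and for symmetric matrices of arbitrary norm.*

*(iii) For orthogonal projections and $\gamma=1$,*
$$R\,(1+0.58\lfloor\ln\kappa\rfloor)\le r^*\le R\,(2+3.2\ln\kappa).$$

*The orders in (i) and (ii) are unchanged if $K$ and $Q$ must both have full column rank and condition number at most $\kappa$.*

*Proof.* **Upper bound in (iii).** Use $\theta=0$ and $m=\max(1,\lceil\ln\kappa/\ln1.9\rceil)$, with a different choice of $W_j$. Let $M_j$ be the rows of $M$ in band $j$, and let $W_j$ be spanned by its top $2R$ left singular vectors. If the band has at most $2R$ coordinates, keep all of it, so that it contributes no error. The total rank is at most $2mR\le R(2+3.2\ln\kappa)$.

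Consider any other band. By (1) and Lemma 1, $\sigma_1(\Pi_j)^2\le\cosh^2(\ln1.9)<3/2$. Also, $\Pi_j$ is the identity on a subspace of codimension $2R$, so $\sigma_{2R+1}(\Pi_j)\le1$. Write $\nu_i=\sigma_i(M_j)^2$. Since $\Pi_j$ annihilates the top $2R$ singular components of $M_j$, von Neumann's trace inequality gives
$$\|\Pi_jM_j\|_F^2\le\sum_{i\ge1}\sigma_i(\Pi_j)^2\,\nu_{2R+i}\le R\,\nu_{2R+1}+\sum_{i>2R}\nu_i\le\sum_{i>R}\nu_i.$$
The last sum is the least squared error of a rank-$R$ approximation to $M_j$. The rows of $\hat U\hat U^\top M$ in band $j$ form one such approximation. Summing over the bands gives $\mathrm{err}_F^2\le\mathrm{opt}_F^2$.

**Upper bounds in (i) and (ii).** If $C\gamma<2$, use the bound just proved. Otherwise, apply Theorem 2 with $a=\ln C$, $b=\ln\gamma$ and $m=\max(1,\lceil\ln\kappa/\ln(C\gamma)\rceil)$. Here $\cosh x\le e^x$ for $x\ge0$, and $\ln(C\gamma)\ge\frac12\ln(2C\gamma)$. For $C=1$ the resulting projection is orthogonal.

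**Lower bound in (iii).** The pair $K=Q=I_R$ shows that $r^*\ge R$ for every class. This settles each lower bound below when its value of $L$ is zero.

Use (2) with $L=\lfloor\ln\kappa\rfloor\ge1$, $a=0$ and $b=\ln\kappa/L\ge1$. Let $t\to\infty$ as in Theorem 4. The limit $Z$ is an orthogonal projection of rank at least $d-r^*$, with $ZJ=0$ and $\|\Pi\|_F^2\le LR$. Lemma 3 gives $(d-r^*)\cosh^2b\le LR$. Hence $r^*\ge R+LR\tanh^2(1)$, and $\tanh^2(1)>0.58$.

**Lower bounds in (i) and (ii).** In (ii), set $C=1$ and let $S$ be any symmetric matrix. Put
$$L=\left\lfloor\frac{\ln\kappa}{2\ln(10C\gamma)}\right\rfloor\ge1,\qquad\delta=\frac{\ln\kappa}L,\qquad\rho=e^{-\delta/2}\le\frac1{10C\gamma}.$$
Use (2) with $t=2\kappa^2$. Take $a=b=\delta/2$ in (i), and $a=0$, $b=\delta$ in (ii). Suppose $S$ has rank $r$ and $\mathrm{err}_F(S)\le\gamma\sqrt{LR}$.

For $i>j$, we have $\|Z_{ij}\|_F\le\rho^{i-j}\|\Pi_{ij}\|_F$. For $i<j$, we have $\|Z_{ij}\|_F=\rho^{j-i}\|S_{ij}\|_F$ in (i), and $Z_{ij}=Z_{ji}^\top$ in (ii). In (i), the blocks of $S$ above the diagonal lie in $LR$ rows, each of norm at most $C$. Together with (3), this gives numbers $g_{ij}$ such that
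$$\|Z_{ij}\|_F\le\rho^{|i-j|}g_{ij}\quad(i\ne j),\qquad\sum_{i\ne j}g_{ij}^2\le g^2:=2C^2\gamma^2LR.$$
The off-diagonal part of $Z$ therefore has Frobenius norm at most $\rho g$.

The diagonal blocks are $Z_{ii}=(ZJ)_i-\sum_{j\ne i}Z_{ij}$. By Cauchy–Schwarz,
$$\sum_i\Big\|\sum_{j\ne i}Z_{ij}\Big\|_F^2\le\frac{2\rho^2}{1-\rho^2}\,g^2\le(1.5\rho g)^2.$$
Since $\|D_bJ\|_2\le2\kappa$ and $1/\kappa\le\rho$, inequality (3) gives $\|ZJ\|_F\le\rho\gamma\sqrt{LR}$. Adding the three contributions,
$$\|Z\|_F\le2.5\rho g+\rho\gamma\sqrt{LR}\le5\rho C\gamma\sqrt{LR}\le\tfrac12\sqrt{LR}.$$
But $Z$ is the identity on $D_a\ker S$, so $\|Z\|_F^2\ge d-r$. Thus $r\ge R(1+3L/4)$, which has the required order.

Finally, these caches are invertible and $\kappa(Q)\le\kappa(1+t)\le3\kappa^3$. For $\kappa\ge3$, running the argument with $(\kappa/3)^{1/3}$ in place of $\kappa$ proves the last assertion. For $\kappa<3$, the bound $r^*\ge R$ suffices. ∎

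Part (i) covers the two orthonormal bases of LeanVec. Part (ii) covers every method that applies the same linear map to keys and queries, however that map is learned.

### 5.3 Comparing Eigen and KQ-SVD

For $\beta>0$, let $P_\beta$ be the orthogonal projection onto the top $r$ eigenvectors of $\beta^2K^\top K+\beta^{-2}Q^\top Q$. This is Eigen Attention applied to $\beta K$ and $Q/\beta$. Since a bad $\beta$ is known to hurt, one may hope that the best $\beta$ repairs the method. It does so only at rank $\Theta(R\kappa^2)$.

**Theorem 6.** *If $K$ has full column rank and $R\,\kappa(K)^2\le r\le d$, then $\inf_\beta\mathrm{err}_F(P_\beta)\le\mathrm{opt}_F$. Conversely, if $R\le r<R\kappa^2/9$, there is a pair with $K$ invertible and $\kappa(K)=\kappa$ such that*
$$\mathrm{err}_F(P_\beta)^2\ge\frac{R\kappa^2}{9r}\,\mathrm{opt}_F^2>\mathrm{opt}_F^2\quad\text{for every }\beta.$$

*Proof.* Scale $K$ so that its least singular value is $1$. As $\beta\to0$, a subsequence of $P_\beta$ converges to the projection $P$ onto $v_1,\dots,v_r$, for some orthonormal eigenbasis $(v_i)$ of $Q^\top Q$ with decreasing eigenvalues $\mu_i$.

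Let $\hat U$ hold the top $R$ left singular vectors of $KQ^\top$, and put $w_i=\|\hat U^\top Kv_i\|_2^2$. Then $w_i\le\|Kv_i\|_2^2$ and $\sum_iw_i\le R\,\kappa(K)^2$. We have
$$\mathrm{opt}_F^2=\sum_i\mu_i(\|Kv_i\|_2^2-w_i),\qquad\mathrm{err}_F(P)^2=\sum_{i>r}\mu_i\|Kv_i\|_2^2.$$
Therefore
$$\mathrm{opt}_F^2-\mathrm{err}_F(P)^2=\sum_{i\le r}\mu_i(\|Kv_i\|_2^2-w_i)-\sum_{i>r}\mu_iw_i\ge\mu_r\big(r-R\,\kappa(K)^2\big)\ge0.$$

For the converse, take $K$ and $Q$ diagonal, with three groups of coordinates:

| Group size | $K_{ii}^2$ | $Q_{ii}^2$ |
|---|---|---|
| $r$ | $\kappa^2$ | $0$ |
| $r$ | $1$ | $1$ |
| $R$ | $\kappa^2/3$ | $1/3$ |

Here $\kappa>3$ and $\mathrm{opt}_F^2=r$. The third group has eigenvalue $(\beta^2\kappa^2+\beta^{-2})/3$, which is strictly less than $\max(\beta^2\kappa^2,\ \beta^2+\beta^{-2})$. So $P_\beta$ discards the third group for every $\beta$, at a squared cost of $R\kappa^2/9$. ∎

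Replacing Eigen Attention by exact optimization over orthogonal projections meets a different obstacle.

**Theorem 7.** *Given rational $K,Q,\tau$ and an integer $r$, it is NP-hard to decide whether some orthogonal projection of rank $r$ has $\mathrm{err}_F^2\le\tau$. This holds even when $\kappa(K),\kappa(Q)\le2$. Unless P = NP, the minimum has no fully polynomial approximation scheme.*

The proof is in Appendix A.

### 5.4 Handling grouped query attention and values

The guarantees above place no condition on $Q$. They therefore apply to the stacked queries of a group that shares one key cache, with no dependence on the group size. Replacing $K$ by the value cache and $Q^\top$ by the output matrix $W^O$ gives the same results for value compression.

## 6 Conclusion

In the worst case, obliqueness saves KQ-SVD a factor $\Theta(\log\kappa)$ in cache size over every bounded or symmetric map. Banded KQ-SVD converts extra rank into stability, and in the spectral norm no projection does so at a better rate.

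These results are worst-case statements about the unmasked score matrix, and we report no experiments. The construction saves memory only when its rank is below the head dimension, so it is relevant when $R$ is small relative to $d$. For the Frobenius error with $r>R$, the order of the required rank is settled, but its leading constant remains open.

## Appendix A: Proof of Theorem 7

We reduce from Max Bisection: given a graph on $d=2n$ vertices and an integer $k$, decide whether some set of $n$ vertices cuts at least $k$ edges. This is NP-hard, by adding isolated vertices to an instance of unweighted Max Cut (Garey, Johnson and Stockmeyer, 1976). Below, $O^*(\cdot)$ hides factors bounded by a fixed polynomial in $d$. We set $\varepsilon=d^{-c}$ for a sufficiently large absolute integer $c$.

**The instance.** Let $K$ be diagonal with $K_{ii}=1+i/(100d^3)$, and write $K^\top K=\Lambda=\operatorname{diag}(\lambda_i)$. Let $\Gamma_{ij}=|\lambda_i-\lambda_j|$ if $\{i,j\}$ is an edge, and $\Gamma_{ij}=0$ otherwise. We need a rational $Q$ with
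$$Q^\top Q=\Lambda^{-1}+\varepsilon\Gamma.$$
The right side is a nonnegative rational combination of the matrices $e_ie_i^\top$ and $(e_i+e_j)(e_i+e_j)^\top$. Each coefficient $u/v=uv/v^2$ is a sum of polynomially many rational squares, by the binary expansion of $uv$. So $Q$ can be built in polynomial time, and $K$ can be padded with zero rows to the same height. Both condition numbers are at most $2$. Set $r=n$.

**The objective.** The complement $E$ of the retained projection is an orthogonal projection of rank $n$. The squared error is
$$f(E)=\operatorname{tr}(E\Lambda EQ^\top Q)=n+\sum_{i<j}c_{ij}E_{ij}^2+\varepsilon\operatorname{tr}(E\Lambda E\Gamma),\qquad c_{ij}=\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j},$$
and $1/c_{ij}=O^*(1)$. For a set $I$ of $n$ vertices, let $w(I)$ be the sum of $\lambda_i^3\lambda_j$ over the edges with $i\in I$ and $j\notin I$. The choice of $K$ ensures that $\operatorname{cut}(I)\le w(I)\le\operatorname{cut}(I)+\frac14$. We claim that
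$$\min_Ef(E)=n-\varepsilon^2\max_Iw(I)+O^*(\varepsilon^3).\tag{5}$$

**Lower bound in (5).** Let $E$ be a minimizer and $X$ its off-diagonal part. Coordinate projections have $f=n$, so $f(E)\le n$. Since $\Gamma$ has zero diagonal, $\operatorname{tr}(E\Lambda E\Gamma)=O^*(\|X\|_F)$. It follows that $\|X\|_F=O^*(\varepsilon)$.

The identity $E^2=E$ gives
$$E_{ii}(1-E_{ii})=\sum_lX_{il}^2,\qquad(E_{ii}+E_{jj}-1)X_{ij}=-\sum_lX_{il}X_{lj}\quad(i\neq j).$$
So the diagonal of $E$ is within $O^*(\varepsilon^2)$ of the indicator of a set $I$, and taking traces gives $|I|=n$. Moreover, $X_{ij}=O^*(\varepsilon^2)$ for $i,j\in I$. Therefore
$$f(E)=n+\sum_{i<j}c_{ij}X_{ij}^2+2\varepsilon\sum_{i\in I,\,j\notin I}\lambda_i\Gamma_{ij}X_{ij}+O^*(\varepsilon^3).\tag{6}$$
Minimize (6) over each entry separately. The minimum is at $X^*_{ij}=X^*_{ji}=-\varepsilon\lambda_i\Gamma_{ij}/c_{ij}$ for $i\in I$, $j\notin I$, with all other entries zero. Its value is $n-\varepsilon^2w(I)+O^*(\varepsilon^3)$.

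**Upper bound in (5).** Given $I$, let $P_I$ be its coordinate projection and let $\Omega=X^*P_I-P_IX^*$. This matrix is skew-symmetric, so
$$E=e^{\Omega}P_Ie^{-\Omega}=P_I+X^*+O^*(\varepsilon^2)$$
is an orthogonal projection of rank $n$. It satisfies (6), and hence $f(E)=n-\varepsilon^2w(I)+O^*(\varepsilon^3)$.

**The gap.** Choose $c$ so that the error term in (5) is at most $\varepsilon^2/8$. If a bisection cuts at least $k$ edges, then $\min f\le n-\varepsilon^2(k-\frac18)$. Otherwise, $\min f\ge n-\varepsilon^2(k-\frac58)$. The threshold $\tau=n-\varepsilon^2(k-\frac12)$ separates the two cases. The relative gap is inverse polynomial in $d$, which also rules out a fully polynomial approximation scheme unless P = NP. ∎
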